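\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{{\rm ri}\,}

\title{Why do short switching intervals decide stability?\\ A direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why can long switching intervals be ignored when testing stability?
Protasov and Kamalov assigned a critical length to every Hurwitz matrix.
By their theorem, a linear switching system with a compact set of Hurwitz
regimes and positive mode-dependent dwell times is stable as soon as it is
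stable under the laws whose intervals exceed the dwell times by at most the
critical lengths. Their proof rests on a converse Lyapunov theorem.
We give an elementary self-contained proof, in which the intervals of a given
trajectory are shortened one at a time without decreasing the upper limit of
its norm. The description of the critical length by exponential polynomials
of least deviation follows from the same lemma.
\end{abstract}

\section{Introduction}

Let $\cA$ be a compact set of real $d\times d$ matrices, called
{\em regimes}, and let each $A\in\cA$ be given a {\em dwell time} $m(A)>0$.
Nothing else is assumed about the function~$m$. A {\em switching law} is a
piecewise-constant function $A(\cdot):[0,+\infty)\to\cA$ with finitely many
switches on every bounded segment, such that each maximal interval on which it
equals~$A$ (a {\em switching interval}) has length at least~$m(A)$. The
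solutions of $\dot\bx(t)=A(t)\bx(t)$ are the {\em trajectories}. The system
is {\em stable} if all of them tend to zero as $t\to+\infty$. This definition
requires no uniformity with respect to the law.

Stability under dwell time restrictions is usually studied by means of
Lyapunov functions, see~\cite{CGPS}, \cite{GC}, \cite{L}, and, for intervals
bounded from both sides, \cite{DR}, \cite{PK1}. Protasov and Kamalov asked
{\em how long the switching intervals must be allowed to be in order to detect
instability}. Their answer \cite[Theorem~2]{PK2} is that, for Hurwitz regimes
(those whose eigenvalues have negative real parts), lengths up to
$m(A)+T_{cut}(A)$ suffice. Here the critical length $T_{cut}(A)$ depends on
the matrix~$A$ alone. Earlier versions of this result appear in
\cite[Section~8]{PK1} and~\cite{KP}.

The proofs in~\cite{KP} and~\cite{PK2} use both directions of the following
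criterion: a system is stable precisely when it has a Lyapunov multinorm, that
is, a family of norms, one for each regime, which decreases along the switching
points of every trajectory. Most of the work lies in that criterion, which is
developed in~\cite{PK1} for finite sets~$\cA$. Another construction of such
norms, also for finite sets and starting from uniform exponential stability,
is given in~\cite{DR}.

We prove the theorem directly, for every compact~$\cA$ and every positive~$m$.
The proof needs no Lyapunov multinorm, no exponential or uniform decay, and no
compactness of the set of switching laws. From the works of Protasov and
Kamalov we keep the geometric idea that a norm attains its maximum along a
one-regime trajectory no later than at the critical time. We prove this in
Section~2 for seminorms. In Section~3 we apply it to the seminorm that measures
how far a trajectory stays from zero at infinity. Section~4 derives from the
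same lemma the description of $T_{cut}$ by exponential polynomials
\cite[Theorem~3]{PK2}. The numerical method of~\cite{PK2} is not discussed
here. Only textbook facts of linear algebra and convexity are used without
proof.

\section{Cut tail points and a maximum principle}

Let $A$ be a Hurwitz matrix. A vector $\bv\in\R^d$ is {\em generic} if the
dimension of the span of $\bv,A\bv,A^2\bv,\ldots$ equals the degree of the
minimal polynomial of~$A$. Equivalently, $q(A)\bv=0$ implies $q(A)=0$ for every
polynomial~$q$. Every matrix has a generic vector. We fix one and put
$$
G\ =\ {\rm co}\,\bigl\{\pm e^{tA}\bv\ :\ t\ge 0\bigr\},
$$
where ${\rm co}$ denotes the convex hull. By $\ri G$ we denote the interior
of~$G$ in its linear span.

\begin{defn}[\cite{PK2}]
A number $T>0$ is a {\em cut tail point} if $e^{tA}\bv\in\ri G$ for all
$t\ge T$. The infimum of these numbers is the {\em critical length}
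$T_{cut}(A)$.
\end{defn}

The set $G$ is convex and symmetric, so $0\in\ri G$, and $\ri G$ is the union
of the sets $\theta G$ over $0\le\theta<1$. Since $e^{tA}\bv\to0$, the critical
length is finite. Further, $e^{tA}\bv\in\ri G$ means that $e^{tA}\bv$ is a
finite sum $\sum_i c_ie^{r_iA}\bv$ with $r_i\ge0$ and $\sum_i|c_i|<1$.
All these exponentials are polynomials in~$A$, so the generic vector can be
cancelled. Thus $e^{tA}\bv\in\ri G$ if and only if there is a representation
\begin{equation}\label{eq.rep}
e^{tA}\ =\ \sum_i c_i\,e^{r_iA},\qquad r_i\ge 0,\qquad \sum_i|c_i|\,<\,1 .
\end{equation}
In particular, (\ref{eq.rep}) holds for every $t>T_{cut}(A)$. As $\bv$ does not
occur in~(\ref{eq.rep}), its choice does not affect the critical length.

\begin{lem}\label{l.max}
Let $A$ be a Hurwitz matrix, $f$ a seminorm on~$\R^d$, $\bx\in\R^d$, and
$a\ge0$. Then the function $t\mapsto f(e^{tA}\bx)$ attains its maximum over
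$[a,+\infty)$ at some point of the segment $[a,\,a+T_{cut}(A)]$.
\end{lem}
{\tt Proof.} Replacing $\bx$ by $e^{aA}\bx$, we may assume that $a=0$. The
function is continuous, nonnegative, and tends to zero, so it has a
maximum~$\mu$. If $\mu=0$, it is attained at $t=0$. If $\mu>0$, then
(\ref{eq.rep}) gives $f(e^{tA}\bx)\le\mu\sum_i|c_i|<\mu$ for all
$t>T_{cut}(A)$.
{\hfill $\Box$}

\section{Removing the upper restrictions}

Denote by $\xi$ the system with regimes~$\cA$ and dwell times~$m$. A law with
infinitely many switches is a sequence of pairs $(A_k,t_k)$, $k\ge1$, where
$t_k$ is the time spent in the regime~$A_k$ and
$$
A_{k+1}\ne A_k,\qquad t_k\ge m(A_k),\qquad \sum_k t_k=+\infty .
$$
If all regimes are Hurwitz, we put $M(A)=m(A)+T_{cut}(A)$ and call such a law
{\em short} if $t_k\le M(A_k)$ for all~$k$. The system that admits only short
laws is denoted by~$\xi_{cut}$. We restrict the first interval in the same way
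as the others. This convention does not affect stability, because deleting the
first interval merely changes the starting point.

\begin{thm}[Protasov, Kamalov]\label{th.main}
Let $\cA$ be compact and $m(A)>0$ for all $A\in\cA$. Then the following are
equivalent:
\begin{itemize}
\item[\rm (a)] the system $\xi$ is stable;
\item[\rm (b)] every $A\in\cA$ is Hurwitz and the system $\xi_{cut}$ is stable.
\end{itemize}
\end{thm}
{\tt Proof.} Constant laws and short laws are laws of~$\xi$, so (a)
implies~(b). Assume~(b). A law with finitely many switches ends in a Hurwitz
regime, and its trajectories tend to zero. So we consider only laws with
infinitely many switches, and may assume that $\cA$ has at least two elements.
We write $\Pi(t)$ for the fundamental matrix of a law. It is invertible, and
$\bx(t)=\Pi(t)\bx(0)$.
\smallskip

\noindent{\tt Step 1.} {\em The supremum $C$ of $\|\Pi(t)\|$ over all short
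laws and all $t\ge0$ is finite.}

Suppose it is infinite. Take a short law and two of its consecutive switching
points $\tau_1,\tau_2$, as late as we wish. The regimes ending at these points
are different, so any short law can be attached to it at one of them,
say~$\tau$, and the result is again short. If $\widetilde\Pi$ is the
fundamental matrix of the attached law, then the new fundamental matrix at time
$\tau+t$ has norm
$$
\bigl\|\widetilde\Pi(t)\,\Pi(\tau)\bigr\|\ \ge\
\frac{\|\widetilde\Pi(t)\|}{\max_{i=1,2}\|\Pi(\tau_i)^{-1}\|}\,.
$$
This exceeds~$1$ for a suitable attached law and a suitable~$t$. Now keep the
new law up to time $\tau+t+1$ and repeat the construction after that time.
Infinitely many repetitions give a short law with $\Pi(t)\not\to0$. This
contradicts~(b), since the columns of $\Pi$ are trajectories.
\smallskip

\noindent{\tt Step 2.} {\em Every trajectory of $\xi$ satisfies
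$\|\bx(t)\|\le C\|\bx(0)\|$.}

We have $\bx(t)=e^{u_nA_n}\cdots e^{u_1A_1}\bx(0)$, where $u_k=t_k$ for $k<n$
and $0\le u_n\le t_n$. As a function of a single~$u_k$, the norm of this vector
has the form $\|Pe^{u_kA_k}\by\|$ with a fixed matrix~$P$ and vector~$\by$. By
Lemma~\ref{l.max}, we can replace, one after another, all $u_k>M(A_k)$ by
numbers from $[m(A_k),M(A_k)]$ without decreasing the norm. The resulting
product is a value of the fundamental matrix of a short law: extend the last
interval to length $m(A_n)$ if necessary, and then alternate two regimes. Hence
its norm is at most~$C$.
\smallskip

\noindent{\tt Step 3.} {\em Every trajectory of $\xi$ tends to zero.}

Fix a law $(A_k,t_k)_{k\ge1}$ and a starting point~$\by_0$. For $k\ge0$, put
$$
f_k(\by)\ =\ \limsup_{t\to+\infty}\|\bz(t)\|,
$$
where the trajectory $\bz$ starts at~$\by$ and follows our law with the first
$k$ pairs deleted. We must show that $f_0(\by_0)=0$. By linearity and Step~2,
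each $f_k$ is a seminorm and $f_k(\by)\le C\|\by\|$. Lemma~\ref{l.max} allows
us to choose successively $s_k\in[m(A_k),M(A_k)]$ so that the points
$\by_k=e^{s_kA_k}\by_{k-1}$ satisfy
$$
f_k(\by_k)\ \ge\ f_k\bigl(e^{t_kA_k}\by_{k-1}\bigr)\ =\ f_{k-1}(\by_{k-1}).
$$
Consequently,
$$
f_0(\by_0)\ \le\ f_1(\by_1)\ \le\ \cdots\ \le\ f_k(\by_k)\ \le\ C\|\by_k\| .
$$
If $\inf_{\cA}m>0$, then $\sum_k s_k=+\infty$, so $(A_k,s_k)_{k\ge1}$ is a
short law. Hence $\by_k\to0$ and $f_0(\by_0)=0$. In particular, the proof is
complete if $\cA$ is finite or $m$ is continuous.
\smallskip

If $\inf_{\cA}m=0$, the series $\sum_k s_k$ may converge, and we choose the
points $\by_k$ differently. Suppose $f_0(\by_0)>0$ and rescale~$\by_0$ so that
$f_0(\by_0)>1$. Given $\by_{k-1}$ with $f_{k-1}(\by_{k-1})>1$, put
$j=\lfloor t_k/m(A_k)\rfloor\ge1$ and $a=j\,m(A_k)$, so that
$t_k/2\le a\le t_k$. Lemma~\ref{l.max} gives $s\in[a,\,a+T_{cut}(A_k)]$ with
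$f_k(e^{sA_k}\by_{k-1})>1$. Then $h=s/j$ lies in $[m(A_k),M(A_k)]$. Form a
block of $j$ pairs $(A_k,h)$ separated by pairs $(B,m(B))$, where $B\in\cA$ and
$m(B)<m(A_k)$, so that $B\ne A_k$. This block takes $\by_{k-1}$ to
$$
\by_k\ =\ \bigl(e^{hA_k}e^{m(B)B}\bigr)^{j-1}e^{hA_k}\,\by_{k-1}.
$$
Since $\cA$ is bounded, $e^{m(B)B}\to I$ as $m(B)\to0$. So we can choose~$B$
for which $f_k(\by_k)>1$. The $k$th block begins and ends with the regime~$A_k$
and lasts at least~$t_k/2$. Therefore the blocks together form a short law. Its
trajectory passes through the points~$\by_k$, and $\|\by_k\|>1/C$ for all~$k$.
This contradicts~(b).
{\hfill $\Box$}

\begin{rem}
{\em The compactness of $\cA$ was used only through its boundedness, and only
in the last paragraph. So the theorem holds for every bounded~$\cA$ and, when
$\inf_{\cA}m>0$, for an arbitrary set of matrices.}
\end{rem}

\begin{rem}
{\em Several ingredients of the proof have well-known relatives. Step~1 is a
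standard concatenation argument. It is an easy variant, for invertible factors,
of the theorem of Berger and Wang~\cite{BW} that a bounded set of matrices
whose left infinite products all converge generates a bounded semigroup.
Step~2 reflects the classical fact that taking convex hulls does not increase
the maximal norm of a matrix product. A stepwise choice that keeps a norm from
decreasing is also how extremal trajectories are built from invariant norms,
see~\cite{B} and \cite[Proposition~5]{PK1}. In Step~3 the place of such norms
is taken by the seminorms~$f_k$, which are read off from a single law and need
no existence theorem. The idea of splitting an interval by very brief switches
appears in~\cite{PK1}, \cite{PK2}, where it motivates the dwell time
assumption.}
\end{rem}

\section{The critical length and quasipolynomials of least deviation}

Let $A$, $\bv$ and $G$ be as in Section~2. Denote by $\cP_A$ the space of
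exponential polynomials (quasipolynomials) $p(t)=(\by,e^{tA}\bv)$,
$\by\in\R^d$. It is invariant under shifts of~$t$, because a shift by~$h$
replaces $\by$ by $(e^{hA})^{\top}\by$. Its elements are analytic, so for $T>0$
the quantity $\|p\|_{[0,T]}=\max_{t\in[0,T]}|p(t)|$ is a norm on this
finite-dimensional space. Since also $e^{TA}\bv\ne0$, the minimum below exists.
As in~\cite{KP} and~\cite{PK2}, the proof uses a supporting hyperplane.

\begin{thm}[Protasov, Kamalov]\label{th.poly}
For a Hurwitz matrix $A$ and $T>0$, the inequality $T>T_{cut}(A)$ is equivalent
to
$$
\min\,\bigl\{\,\|p\|_{[0,T]}\ :\ p\in\cP_A,\ p(T)=1\,\bigr\}\ >\ 1 .
$$
\end{thm}
{\tt Proof.} Let $T>T_{cut}$, and let $p(t)=(\by,e^{tA}\bv)$ satisfy $p(T)=1$.
By~(\ref{eq.rep}),
$$
1\ =\ \sum_i c_i\,p(r_i)\ <\ \max_{t\ge0}|p(t)|\ =\ \|p\|_{[0,T]},
$$
where the last equality is Lemma~\ref{l.max} for the seminorm
$|(\by,\,\cdot\,)|$. So the minimum exceeds~$1$.

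Now let $0<T\le T_{cut}$. The set of $t\ge0$ for which $e^{tA}\bv\notin\ri G$
is closed and has supremum~$T_{cut}$. Hence $e^{T_{cut}A}\bv$ lies on the
relative boundary of~$G$. Take a supporting hyperplane at this point within the
span of~$G$. Since $G$ is symmetric and $0\in\ri G$, it gives $q\in\cP_A$ with
$|q(t)|\le q(T_{cut})=1$ for all $t\ge0$. The shift $p(t)=q(t+T_{cut}-T)$
satisfies $p(T)=\|p\|_{[0,T]}=1$, so the minimum equals~$1$.
{\hfill $\Box$}

\begin{thebibliography}{9}

\bibitem{B}
N.\,E.~Barabanov,
{\em Lyapunov indicator for discrete inclusions, I--III},
Autom. Remote Control 49 (1988).

\bibitem{BW}
M.\,A.~Berger, Y.~Wang,
{\em Bounded semigroups of matrices},
Linear Algebra Appl. 166 (1992), 21--27.

\bibitem{CGPS}
Y.~Chitour, N.~Guglielmi, V.\,Yu.~Protasov, M.~Sigalotti,
{\em Switching systems with dwell time: computing the maximal Lyapunov exponent},
Nonlinear Anal. Hybrid Syst. 40 (2021), 101021.

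\bibitem{DR}
M.~Della Rossa,
{\em Converse Lyapunov results for switched systems with lower and upper bounds
on switching intervals},
Automatica 163 (2024), 111576.

\bibitem{GC}
J.\,C.~Geromel, P.~Colaneri,
{\em Stability and stabilization of continuous-time switched linear systems},
SIAM J. Control Optim. 45 (2006), 1915--1930.

\bibitem{KP}
R.\,A.~Kamalov, V.\,Yu.~Protasov,
{\em On the length of switching intervals of a stable dynamical system},
Proc. Steklov Inst. Math. 321 (2023), 149--157; see also arXiv:2209.12219.

\bibitem{L}
D.~Liberzon,
{\em Switching in Systems and Control},
Birkh\"auser, Boston, 2003.

\bibitem{PK1}
V.\,Yu.~Protasov, R.~Kamalov,
{\em Stability of linear systems with bounded switching intervals},
arXiv:2205.15446.

\bibitem{PK2}
V.\,Yu.~Protasov, R.~Kamalov,
{\em How do the lengths of switching intervals influence the stability of a
dynamical system?},
arXiv:2312.10506.

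\end{thebibliography}

\end{document}
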